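# Optimal Low-Dimensional Transport Certificates for Partial Identification via Outcome Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharp lower bound on the dispersion of individual treatment effects is a squared Wasserstein distance, which is hard to evaluate for high-dimensional outcomes. Wang, Zhang and Gao (2026) bound it from below by a projected transport cost plus a sliced residual. We improve their theorem by splitting one outcome nonlinearly into low-dimensional pieces. The resulting bound is the largest among all certificates that are monotone in the $r$-dimensional projections of the other outcome, a class that includes theirs and the linear optimal sliced Wasserstein bound. If one arm is Gaussian and the other is arbitrary, the certified interval is longer than the sharp identified interval by at most a universal factor. The earlier bounds can lose a factor of order $\sqrt{d/\log d}$. We also characterize exactness, improve the residual bias bound from $\sqrt{\bar\delta}$ to the sharp order $\bar\delta$, and give an adaptive estimator together with minimax lower bounds.

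## 1. Introduction

An experiment identifies the law of each potential outcome but not their joint law. The dispersion $\mathbb E\|Y(1)-Y(0)\|^2$ is therefore only partially identified. Within a covariate stratum, its smallest feasible value is the squared Wasserstein distance $W_2^2(\mu,\nu)$ between the two arms.

For outcomes in $\mathbb R^d$ with $d$ large, Wang, Zhang and Gao (2026), henceforth WZG, propose the conditioned subspace–slicing (CSS) certificate. Their main result, Theorem 3.1, states that in each stratum

$$
W_2^2(\mu,\nu)\ \ge\ \mathrm{LB}^\star:=\sup_{\dim V=r}\Big\{W_2^2(\mu^V,\nu^V)+(d-r)\,\mathrm{SW}_2^2(\mu^{V^\perp},\nu^{V^\perp})\Big\}. \tag{1}
$$

They show that (1) is nearly tight when both laws factor over a common signal subspace and the residual transport is nearly isotropic. Outside that regime it can miss almost all of the cost. We ask how much can be certified by transport problems of dimension $r$.

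The proof of (1) decomposes both outcomes by the same linear projections, which validity does not require. Any decomposition $y=\sum_jf_j(y)$, with each $f_j$ taking values in an $r$-dimensional subspace, gives a valid bound. The maps may be nonlinear, and there may be many more than $d$ of them. We call the best such bound the *splitting bound* $\mathrm{SB}_r$. Our contributions are as follows.

- **Optimality.** We prove $W_2^2\ge\mathrm{SB}_r\ge\mathrm{LB}^\star$ for all pairs, and show that no $r$-monotone certificate exceeds $\mathrm{SB}_r$ (Theorem 3.1).
- **Tightness without a spiked model.** With one Gaussian arm, $\mathrm{SB}_1$ determines the length of the identified interval up to a universal factor (Theorem 3.2). On some pairs it recovers a fraction $1-o(1)$ of $W_2^2$ while (1) recovers a fraction $o(1)$ (Proposition 4.1). We also characterize when it is exact (Theorem 3.4).
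- **Sharp bias control.** We bound the sliced deficit linearly in the anisotropy, with the best constant and without WZG's monotone-regression hypothesis (Theorem 3.3).
- **Estimation.** Under curvature bounds, an adaptive estimator replaces WZG's error term $d/\sqrt n$ by $\sqrt{d/n}$, up to a logarithm, in the spiked model with a homothetic residual. For $r\le2$ it is minimax up to a logarithm over a scale of larger models (Theorems 3.7 and 3.8).

**Organization.** Section 2 fixes notation and states the external results we use. Section 3 develops the certificate and its estimator. Section 4 gives a separating example. Proofs are in Appendix A.

### 1.1 Literature Review and Positioning

**Projection-based lower bounds.** Gelbrich (1990) bounds $W_2^2$ using means and covariances. Cuesta-Albertos et al. (1996) sum one-dimensional costs over an orthonormal basis, and Niles-Weed and Rigollet (2022) analyze the best single subspace. The closest work besides WZG is the optimal sliced Wasserstein (OSW) distance of Nguyen (2026). Its linear version optimizes over all admissible weightings of directions and is exact for Gaussian pairs. Theorem 3.1 dominates each of these bounds.

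Nguyen also sums coordinatewise costs after a 1-Lipschitz feature map. Applying $\mathrm{SB}_r$ after the same map gives a bound at least as large. The elliptical bounds of Ansari and Rüschendorf (2026) and the relaxations of Khoo and Tang (2025) use different information, and we claim no comparison with them.

**Maximal correlation and convex order.** Subadditivity of maximal correlation is familiar from risk theory (Rüschendorf, 2006; Ekeland et al., 2012). Its link to convex order is also known (Strassen, 1965; Wiesel and Zhang, 2022). Our dual formula is related to weak-transport duality (Pramenković, 2025) and to the restriction of Kantorovich potentials to a cone (Taghvaei and Jalali, 2019). We use these ideas to identify the optimal certificate. Theorem 3.2 follows by combining the dual formula with a comparison theorem of van Handel (2025), which builds on work of Talagrand and J. Liu.

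**Estimation through dual potentials.** Minimizing an empirical semi-dual is due to Hütter and Rigollet (2021). Divol et al. (2022) treat general classes of potentials, including finite, spiked and shallow-network classes. Ji et al. (2024) evaluate learned dual solutions on held-out data to obtain valid causal bounds. Our estimator combines these devices. What we add is explicit dependence on the dimension, adaptation, and lower bounds for the transport cost.

## 2. Preliminaries

All laws have finite second moments. We write $m_\mu$ for the mean of $\mu$, $P_V$ for orthogonal projection onto $V$, and $\mu^V=(P_V)_\#\mu$. For a unit vector $\theta$, $\mu^\theta$ is the law of $\langle\theta,X\rangle$ when $X\sim\mu$. The sliced cost $\mathrm{SW}_2^2$ averages $W_2^2(\mu^\theta,\nu^\theta)$ over uniform $\theta$. The standard Gaussian law is $\gamma_d$. Until Section 3.5 we fix a stratum and omit it from the notation.

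**Maximal correlation.** Define

$$
h(\mu,\nu)=\max_{X\sim\mu,\,Y\sim\nu}\mathbb E\langle X,Y\rangle,\qquad Q(\mu,\nu)=\int\|x\|^2d\mu+\int\|y\|^2d\nu,
$$

so that $W_2^2=Q-2h$. For convex $g$ with conjugate $g^*$, we have $h(\mu,\nu)\le\int g\,d\mu+\int g^*d\nu$. Equality holds for some lower semicontinuous convex $g$ (Villani, 2003, Chapter 2).

**Projected convex order.** Write $\mu'\preceq_{\rm cx}\mu$ if $\int g\,d\mu'\le\int g\,d\mu$ for every finite convex $g$. Write $\mu'\preceq_r\mu$ if $(\mu')^V\preceq_{\rm cx}\mu^V$ whenever $\dim V\le r$. Equivalently, the integral inequality holds on the cone

$$
\mathcal K_r=\Big\{\textstyle\sum_{j=1}^Mg_j\circ P_{V_j}:\ M<\infty,\ \dim V_j\le r,\ g_j:V_j\to\mathbb R\text{ convex}\Big\}.
$$

**Competing certificates.** The linear OSW bound is

$$
\mathrm{OSW}_2^2=\sup\Big\{\int W_2^2(\mu^\theta,\nu^\theta)\,w(d\theta):\ w\ge0,\ \int\theta\theta^\top w(d\theta)\preceq I\Big\}.
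$$

The Gelbrich bound $\mathrm{Gel}$ is the value of $W_2^2$ between the Gaussian laws having the means and covariances of $\mu$ and $\nu$.

**Two external results.**

**Theorem 2.1** (van Handel, 2025, Theorem 1.1). *There is a universal constant $c_*$ with the following property. If $X\in\mathbb R^d$ is centered and $\mathbb P(|\langle v,X\rangle|>t)\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$, then $\operatorname{Law}(X)\preceq_{\rm cx}\mathcal N(0,c_*^2I)$.*

**Theorem 2.2** (Bogachev et al., 2005). *Let $\alpha$ have density $e^{-\mathcal V}$ on $\mathbb R^k$, with $\mathcal V\in C^2$ and $\nabla^2\mathcal V\succeq aI$ for some $a>0$. If $\mathrm{KL}(\rho\|\alpha)<\infty$, the increasing triangular map $S$ from $\alpha$ to $\rho$ satisfies*

$$
\int\|S(x)-x\|^2d\alpha\le\tfrac2a\,\mathrm{KL}(\rho\|\alpha).
$$

Triangular means that $S_i$ depends only on $x_1,\dots,x_i$.

## 3. Theoretical Analysis: Splitting Certificates

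We first identify the optimal certificate. We then control its bias, determine when the bias vanishes, and turn to estimation.

### 3.1 An Optimal Certified Lower Bound

An *$r$-splitting* of $\nu$ is a finite family of maps $f_j\in L^2(\nu;V_j)$, with $\dim V_j\le r$, such that $\sum_jf_j(y)=y$ for $\nu$-almost every $y$. Set

$$
h_r(\mu,\nu)=\inf_{r\text{-splittings}}\ \sum_jh\big(\mu^{V_j},(f_j)_\#\nu\big),\qquad \mathrm{SB}_r=Q-2h_r .
$$

Each summand is a transport problem in dimension at most $r$. For $r=1$ it is solved by matching quantiles.

A *certificate* is a functional $B$ with $B\le W_2^2$ for all pairs. Call it *$r$-monotone* if

$$
\mu'\preceq_r\mu\quad\Longrightarrow\quad (Q-B)(\mu',\nu)\le(Q-B)(\mu,\nu).
$$

This covers every method that bounds $h(\mu,\nu)$ by a nondecreasing function of the values $h(\mu^V,\eta)$ with $\dim V\le r$. The function and the laws $\eta$ may depend arbitrarily on $\nu$.

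**Theorem 3.1 (Optimal lower certificate).** *Let $1\le r<d$ and $\mu,\nu\in\mathcal P_2(\mathbb R^d)$.*

*(a) The following maximum is attained:*

$$
h_r(\mu,\nu)=\max_{\mu'\preceq_r\mu}h(\mu',\nu). \tag{2}
$$

*(b) $\mathrm{SB}_r$ is an $r$-monotone certificate, and every $r$-monotone certificate $B$ satisfies $B\le\mathrm{SB}_r$.*

*(c) In particular,*

$$
W_2^2\ \ge\ \mathrm{SB}_r\ \ge\ \max\{\mathrm{LB}^\star,\ \mathrm{OSW}_2^2,\ \mathrm{Gel}\}.
$$

Some restriction is needed in (b), because one-dimensional projections determine both laws and hence $W_2$ itself. The bound increases with $r$. Its definition treats the arms differently, and one may use the better of the two orderings.

### 3.2 Population Bias Control

Formula (2) reduces tightness to a comparison between projected and full convex order. This gives a guarantee that places no structural condition on $\nu$. Let $I_0=Q-2\langle m_\mu,m_\nu\rangle$ be the cost of the independent coupling.

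**Theorem 3.2 (Dimension-free approximation).** *Suppose that $X\sim\mu$ satisfies, for some $\Sigma\succeq0$ and $K\ge1$,*

$$
\mathcal N(m_\mu,\Sigma)\preceq_{\rm cx}\mu,\qquad \mathbb Ee^{\langle v,X-m_\mu\rangle}\le e^{K^2v^\top\Sigma v/2}\quad\text{for all }v. \tag{3}
$$

*Then for every $\nu\in\mathcal P_2(\mathbb R^d)$ and every $r\ge1$,*

$$
I_0-W_2^2\ \le\ I_0-\mathrm{SB}_r\ \le\ c_*K\,(I_0-W_2^2).
$$

Every Gaussian law satisfies (3) with $K=1$, whatever its covariance. A sub-Gaussian vector observed with independent Gaussian noise also satisfies it, with $K$ determined by their relative scales. Section 4 shows that none of the three competitors in Theorem 3.1(c) has such a guarantee.

We next sharpen WZG's Theorem 3.4. For laws $\alpha,\beta$ on $\mathbb R^k$ and a nonzero symmetric matrix $J$, they define

$$
\mathsf{Def}_k(\alpha,\beta)=W_2^2(\alpha,\beta)-k\,\mathrm{SW}_2^2(\alpha,\beta),\qquad \delta(J)=1-\frac{(\operatorname{tr}J)^2}{k\operatorname{tr}(J^2)} .
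$$

**Theorem 3.3 (Sharp deficit bound).** *Let $k\ge2$, let $\alpha$ be as in Theorem 2.2, and let $\beta=T_\#\alpha$. Suppose $T=\nabla\varphi$ is Lipschitz and $\nabla T\succeq mI$ almost everywhere, with $m>0$. Put $J=\nabla T(X)$ for $X\sim\alpha$. Then*

$$
\mathsf{Def}_k(\alpha,\beta)\le\frac{k}{(k+2)\,am}\ \mathbb E\big[\operatorname{tr}(J^2)\,\delta(J)\big], \tag{4}
$$

*and the constant is best possible for all $k,a,m$. Moreover,*

$$
(W_2^2-\mathrm{SB}_1)(\alpha,\beta)\le\frac1{am}\min_{O\in O(k)}\sum_{i\ne j}\mathbb E\,(O^\top JO)_{ij}^2\le\frac1{am}\,\mathbb E\|J-\mathbb EJ\|_F^2. \tag{5}
$$

*If also $m>1$, $J\preceq LI$ and $\operatorname{Cov}(X)=I$, then, with $\bar\delta=\mathbb E\,\delta(J)$,*

$$
\frac{\mathsf{Def}_k(\alpha,\beta)}{W_2^2(\alpha,\beta)}\le\frac{L^2}{am(m-1)^2}\ \bar\delta. \tag{6}
$$

WZG obtain $C\sqrt{\bar\delta}$ in place of (6). They also assume that almost every regression $u\mapsto\mathbb E[\langle\theta,T(X)\rangle\mid\langle\theta,X\rangle=u]$ is nondecreasing. We avoid that assumption by integrating the conditional mean of $\theta^\top J\theta$, which always gives an increasing function.

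In WZG's product model, their Theorem 3.3 bounds $W_2^2-\mathrm{LB}^\star$ by the residual deficit. Thus (4) and (6) also improve the guarantee for CSS itself.

### 3.3 Exact Recovery of the Transport Cost

**Theorem 3.4 (Characterization of exactness).** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, and suppose some coupling of $(\mu,\nu)$ has $Y\in\partial\varphi(X)$ almost surely. If $\varphi$ is a pointwise limit of a sequence in $\mathcal K_r$, then $\mathrm{SB}_r=W_2^2$. If $\mu$ has an almost everywhere positive density, the converse holds.*

Already for $r=1$, this class contains a neighborhood of every positive definite quadratic potential, in the following sense.

**Corollary 3.5 (Exactness near affine maps).** *Let $\varphi(x)=\frac12x^\top Ax+\langle b,x\rangle+f(x)$, where $f(x)=\int e^{i\langle\xi,x\rangle}\hat f(\xi)\,d\xi$ is real, $\hat f\in L^1$, and*

$$
\int\xi\xi^\top|\hat f(\xi)|\,d\xi\preceq A .
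$$

*Then $\mathrm{SB}_1=W_2^2$ for every pair $(\mu,(\nabla\varphi)_\#\mu)$.*

The Fourier condition is in the spirit of Barron (1993). For $A\succ0$ and $s>d/2+2$, Cauchy–Schwarz shows that it holds on a ball around zero in $H^s(\mathbb R^d)$. The potential may couple all $d$ coordinates, and neither law needs to factor.

### 3.4 Finite-Sample Guarantees

**Assumption 3.6.** Both $\mu$ and $\nu$ satisfy the inequality $T_2(1)$. For $\mu$, this means $W_2^2(\rho,\mu)\le2\,\mathrm{KL}(\rho\|\mu)$ for all $\rho$. Both means have norm at most $\sqrt d$.

The constant in $T_2(1)$ fixes the scale. We observe independent samples of size $2n$ from each arm, with $n\ge d\ge2$.

Fix $\kappa\ge2$. For $0\le N\le d$, let $\mathcal F_N$ consist of the potentials $\psi\in\mathcal K_r$ that are $\kappa^{-1}$-strongly convex, have a $\kappa$-Lipschitz gradient, and can be written as

$$
\psi(x)=\tfrac\lambda2\|x\|^2+\langle b,x\rangle+g_0(U^\top x)+\sum_{j=1}^Ng_j(\langle\theta_j,x\rangle). \tag{7}
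$$

Here $|\lambda|\le\kappa$, $U\in\mathbb R^{d\times r}$ has orthonormal columns, $\|\theta_j\|\le1$, and $\sum_j\theta_j\theta_j^\top\preceq\kappa I$. The functions $g_0,\dots,g_N$ have $\kappa$-Lipschitz gradients and need not be convex.

The class $\mathcal F_0$ describes a signal subspace with a homothetic residual map. The class $\mathcal F_d$ includes every potential that meets the curvature bounds and is additive in an unknown orthonormal basis. Put

$$
\varepsilon_N=\Big(n^{-2/(r+2)}+Nn^{-2/3}+\frac{(N+1)d}{n}\Big)\log n .
$$

Lemma A.4 constructs finite sets $\mathcal D_N\subset\mathcal F_N$ that depend only on $(N,n,d,r,\kappa)$. For $\psi\in\mathcal D=\bigcup_N\mathcal D_N$, let $\ell(\psi)=\min\{\log((d+1)|\mathcal D_N|):\psi\in\mathcal D_N\}$.

> **Algorithm 1 (Held-out splitting certificate).**
>
> 1. Using the first $n$ observations of each arm, form
> $$\widehat D(\psi)=\frac1n\sum_{i=1}^n\big(\|X_i\|^2-2\psi(X_i)+\|Y_i\|^2-2\psi^*(Y_i)\big).$$
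> 2. Choose $\hat\psi\in\mathcal D$ to maximize $\widehat D(\psi)-32\kappa\,\ell(\psi)/n$.
> 3. Output $\widehat{\mathrm{SB}}$, the average in step 1 evaluated at $\hat\psi$ on the remaining observations.

**Theorem 3.7 (Validity and finite-sample error).** *For all $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, we have $\mathbb E[\widehat{\mathrm{SB}}\mid\hat\psi]\le\mathrm{SB}_r\le W_2^2$. Under Assumption 3.6, with $(X,Y)$ an optimal coupling,*

$$
\mathbb E\big|\widehat{\mathrm{SB}}-W_2^2\big|\le C\min_{0\le N\le d}\Big\{\inf_{\psi\in\mathcal F_N}\mathbb E\|Y-\nabla\psi(X)\|^2+\varepsilon_N\Big\}+\frac{4W_2}{\sqrt n},
$$

*where $C$ depends only on $r$ and $\kappa$.*

Let $\mathfrak R_N$ be the minimax expected absolute error for $W_2^2$ over pairs that satisfy Assumption 3.6 and have $\nu=(\nabla\psi)_\#\mu$ for some $\psi\in\mathcal F_N$.

**Theorem 3.8 (Minimax rate).** *There is a universal $c>0$ such that, for $0\le N\le d\le n$,*

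$$
c\Big(\sqrt{\tfrac dn}+\tfrac{Nd}n\Big)\le\mathfrak R_N\le C\Big(\sqrt{\tfrac dn}+\tfrac{Nd}n+n^{-2/(r+2)}\Big)\log n .
$$

*Algorithm 1 attains the upper bound for all $N$ simultaneously.*

The bounds match up to the logarithm whenever $d\ge n^{(r-2)/(r+2)}$, hence always for $r\le2$.

WZG's Theorem 3.7 contains the terms $(d-r)/\sqrt n$ and $n^{-1/\max(r,4)}$. On $\mathcal F_0$ we improve both. The hypotheses differ: we require $T_2$ and curvature bounds, which their sampling theorem does not, and we measure error from $W_2^2$ itself.

### 3.5 Application to Causal Partial Identification

Suppose the potential outcomes have finite second moments and that $\mu_z=\operatorname{Law}(Y(0)\mid Z=z)$ and $\nu_z=\operatorname{Law}(Y(1)\mid Z=z)$ are identified. Let $\check\nu_z$ be the image of $\nu_z$ under $y\mapsto-y$, and put $Q_z=Q(\mu_z,\nu_z)$. The sharp identified set for $\mathbb E\|Y(1)-Y(0)\|^2$ is

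$$
\mathcal I=\Big[\ \mathbb E\{Q_Z-2h(\mu_Z,\nu_Z)\},\ \ \mathbb E\{Q_Z+2h(\mu_Z,\check\nu_Z)\}\ \Big].
$$

Define $\mathcal I_r$ by replacing $h$ with $h_r$.

**Corollary 3.9 (Certified identification interval).** *We have $\mathcal I\subseteq\mathcal I_r$, and the lower endpoint of $\mathcal I_r$ is at least $\mathbb E[\mathrm{LB}^\star(Z)]$. If every $\mu_z$ satisfies (3) with a common $K$, then $|\mathcal I_r|\le c_*K\,|\mathcal I|$.*

The integrated certificate bounds $\mathbb E\,W_2^2(\mu_Z,\nu_Z)$. As WZG note in their appendix, such a certificate need not bound the distance between the unconditional laws.

## 4. A Separating Example

We compare the certificates analytically and report no simulations.

**Proposition 4.1.** *Fix $r$ and let $\mu=\gamma_d$. There are laws $\nu_d$, each uniform on $d^2$ points, such that as $d\to\infty$,*

$$
W_2^2=(2+o(1))d,\qquad W_2^2-\mathrm{SB}_1=O(\sqrt{d\log d}),\qquad \max\{\mathrm{LB}^\star,\mathrm{OSW}_2^2,\mathrm{Gel}\}=o(d).
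$$

*The sharp identified interval has length $O(\sqrt{d\log d})$.*

In this example, any valid interval whose lower endpoint is CSS, linear OSW or the Gelbrich bound is too long by a factor of order at least $\sqrt{d/\log d}$. The splitting interval loses only a constant factor, using one-dimensional transport alone.

## 5. Conclusion

Splitting one outcome nonlinearly gives the best $r$-monotone certificate. It dominates CSS for every pair and has tightness guarantees that need no spiked structure.

The statistical results have two limits. They compete with the regular potentials in (7), so they do not estimate $\mathrm{SB}_r$ for every pair. Also, Algorithm 1 searches an exponentially large set, and we make no claim of computational efficiency. A potential in $\mathcal K_r$ found by any other method still gives a valid held-out bound.

## Appendix A. Proofs for Sections 3 and 4

### A.1 Auxiliary Inequalities

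**Lemma A.1 (Monotonicity).** *If $\mu'\preceq_{\rm cx}\mu$, then $h(\mu',\eta)\le h(\mu,\eta)$ for every $\eta$.*

*Proof.* Let $(X',W)$ be optimal for $(\mu',\eta)$. Strassen's theorem gives a mean-preserving kernel from $\mu'$ to $\mu$. Draw $X$ from this kernel at $X'$, conditionally independently of $W$. Then $\mathbb E\langle X,W\rangle=\mathbb E\langle X',W\rangle$. ∎

The next lemma is the linearization of Theorem 2.2. Bogachev et al. (2005) prove a related logarithmic Sobolev inequality.

**Lemma A.2 (Triangular Poincaré inequality).** *Let $X\sim\alpha$ be as in Theorem 2.2. For Lipschitz $f$ and unit $\theta$,*

$$
a\operatorname{Var}f(X)\le\mathcal E(f):=\mathbb E\Big[\big(\mathbb E[\partial_\theta f(X)\mid\langle\theta,X\rangle]\big)^2\Big]+\mathbb E\|(I-\theta\theta^\top)\nabla f(X)\|^2 .
$$

*Proof.* Rotate so that $\theta=e_1$. Both sides are continuous in $H^1(\alpha)$, so after truncation and mollification we may assume $f\in C_c^\infty$.

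Let $v=\operatorname{Var}f(X)$. For small $t>0$, put $\rho_t=(1+t(f-\mathbb Ef))\alpha$. Then $2\,\mathrm{KL}(\rho_t\|\alpha)=t^2v+O(t^3)$. By Theorem 2.2, the triangular map $S_t$ from $\alpha$ to $\rho_t$ satisfies $\mathbb E\|S_t(X)-X\|^2\le t^2v/a+O(t^3)$. Taylor's formula gives

$$
tv=\mathbb E[f(S_t(X))-f(X)]=\mathbb E\langle\nabla f(X),S_t(X)-X\rangle+O(t^2).
$$

The first coordinate of $S_t(X)-X$ is a function of $X_1$. We may therefore replace $\partial_1f(X)$ by its conditional mean given $X_1$. Apply Cauchy–Schwarz, divide by $t$, and let $t\downarrow0$. This gives $v\le\sqrt{\mathcal E(f)\,v/a}$. ∎

**Lemma A.3 (Exponential moments).** *Let $\mu$ satisfy $T_2(1)$. Suppose $f$ has a Lipschitz gradient and $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\Lambda\|y-x\|^2$ for all $x,y$, where $\Lambda\ge0$. For $t\ge0$ with $2\Lambda t<1$,*

$$
\log\int e^{t(f-\int f d\mu)}d\mu\le\frac{t^2\|\nabla f\|_{L^2(\mu)}^2}{2(1-2\Lambda t)}.
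$$

*Consequently $\operatorname{Var}_\mu f\le\|\nabla f\|_{L^2(\mu)}^2$, and centered unit linear forms are sub-Gaussian with variance proxy $1$.*

*Proof.* Let $\rho$ have finite relative entropy and put $w=W_2(\rho,\mu)$. Integrating the hypothesis over an optimal coupling gives

$$
t\int f\,d(\rho-\mu)-\mathrm{KL}(\rho\|\mu)\le t\|\nabla f\|_{L^2(\mu)}w-(\tfrac12-\Lambda t)w^2 .
$$

Maximize over $w$ and apply the Gibbs variational formula. The consequences follow by letting $t\downarrow0$ and by taking $\Lambda=0$, respectively. ∎

### A.2 Proof of Theorem 3.1

*Step 1: weak duality.* Let $\mu'\preceq_r\mu$, let $(X',Y)$ be any coupling of $(\mu',\nu)$, and let $(f_j)$ be an $r$-splitting. By Lemma A.1,

$$
\mathbb E\langle X',Y\rangle=\sum_j\mathbb E\langle P_{V_j}X',f_j(Y)\rangle\le\sum_jh\big((\mu')^{V_j},(f_j)_\#\nu\big)\le\sum_jh\big(\mu^{V_j},(f_j)_\#\nu\big).
$$

Hence $h(\mu',\nu)\le h_r(\mu,\nu)$.

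*Step 2: a supporting functional.* For $f\in L^2(\nu;\mathbb R^d)$, let $p(f)$ be the infimum of $\sum_jh(\mu^{V_j},(f_j)_\#\nu)$ over finite decompositions $f=\sum_jf_j$ with $f_j\in L^2(\nu;V_j)$ and $\dim V_j\le r$. Independent couplings give a lower bound on $p$, and the coordinate decomposition gives an upper bound:

$$
\Big\langle m_\mu,\int f\,d\nu\Big\rangle\le p(f)\le\Big(\int\|x\|^2d\mu\Big)^{1/2}\|f\|_{L^2(\nu)} .
$$

The functional $p$ is positively homogeneous. It is subadditive because decompositions can be concatenated.

By Hahn–Banach, some linear functional lies below $p$ and agrees with it at the identity map. The upper bound makes this functional continuous. Thus there is $\xi\in L^2(\nu;\mathbb R^d)$ such that $X'=\xi(Y)$, with $Y\sim\nu$, satisfies

$$
\mathbb E\langle X',f(Y)\rangle\le p(f)\ \text{ for all }f,\qquad \mathbb E\langle X',Y\rangle=h_r(\mu,\nu). \tag{8}
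$$

*Step 3: feasibility.* Fix $V$ with $\dim V\le r$ and a Lipschitz convex function $g$ on $V$. Let $f(y)\in V$ be the subgradient of least norm of $g$ at $P_V\xi(y)$. This map is bounded and measurable. The variable

$$
g^*(f(Y))=\langle X',f(Y)\rangle-g(P_VX')
$$

is integrable. By (8) and the Fenchel–Young inequality,

$$
\mathbb Eg(P_VX')+\mathbb Eg^*(f(Y))\le p(f)\le h(\mu^V,f_\#\nu)\le\int g\,d\mu^V+\mathbb Eg^*(f(Y)).
$$

So $\mathbb Eg(P_VX')\le\int g\,d\mu^V$. Every finite convex function is an increasing limit of Lipschitz convex functions, and therefore $\operatorname{Law}(X')\preceq_r\mu$. Together with (8) and Step 1, this proves (a).

*Step 4: maximality.* Taking $\mu'=\mu$ in (2) shows that $\mathrm{SB}_r$ is a certificate. Transitivity of $\preceq_r$ shows that it is $r$-monotone. If $B$ is any $r$-monotone certificate and $\mu'$ attains (2), then

$$
(Q-B)(\mu,\nu)\ge(Q-B)(\mu',\nu)\ge2h(\mu',\nu)=2h_r(\mu,\nu).
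$$

This proves (b).

*Step 5: the competitors.* Let $w$ be a finite measure on subspaces of dimension at most $r$, with $\int P_V\,w(dV)=I$. Define

$$
B_w=\int W_2^2(\mu^V,\nu^V)\,w(dV)=Q-2\int h(\mu^V,\nu^V)\,w(dV).
$$

This is a certificate because $\int\|P_V(x-y)\|^2w(dV)=\|x-y\|^2$. It is $r$-monotone by Lemma A.1.

Each objective in (1) equals some $B_w$: put unit mass on $V$ and spread mass $d-r$ uniformly over the lines in $V^\perp$. Each OSW objective is at most some $B_w$: add the eigenlines of $I-\int\theta\theta^\top dw$, weighted by the eigenvalues.

Finally, $\mathrm{Gel}$ is a certificate (Gelbrich, 1990), and

$$
Q-\mathrm{Gel}=2\langle m_\mu,m_\nu\rangle+2\operatorname{tr}\big[(\Sigma_\nu^{1/2}\Sigma_\mu\Sigma_\nu^{1/2})^{1/2}\big],
$$

where $\Sigma_\mu,\Sigma_\nu$ are the covariances. The relation $\mu'\preceq_r\mu$ implies $m_{\mu'}=m_\mu$ and $\Sigma_{\mu'}\preceq\Sigma_\mu$. Hence $\mathrm{Gel}$ is $r$-monotone. Part (c) now follows from (b). ∎

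### A.3 Proof of Theorem 3.2

Let $X'\sim\mu'$, where $\mu'$ attains (2). Then $\mathbb EX'=m_\mu$. Since $x\mapsto e^{\langle v,x-m_\mu\rangle}$ belongs to $\mathcal K_1$, the vector $X'$ inherits the exponential bound in (3).

It follows that $X'-m_\mu$ lies in the range of $\Sigma$. By Chernoff's bound, $K^{-1}\Sigma^{-1/2}(X'-m_\mu)$ satisfies the hypothesis of Theorem 2.1 on that range. Hence

$$
\operatorname{Law}(X'-m_\mu)\preceq_{\rm cx}\mathcal N(0,c_*^2K^2\Sigma)\preceq_{\rm cx}\operatorname{Law}\big(c_*K(X-m_\mu)\big).
$$

Lemma A.1 gives

$$
h_r(\mu,\nu)-\langle m_\mu,m_\nu\rangle\le c_*K\big(h(\mu,\nu)-\langle m_\mu,m_\nu\rangle\big). \tag{9}
$$

Doubling (9) gives the upper bound. The lower bound is Theorem 3.1. ∎

### A.4 Proof of Theorem 3.3

*Step 1: one direction.* Fix a unit $\theta$. Put $U_\theta=\langle\theta,X\rangle$ and $V_\theta=\langle\theta,T(X)\rangle$, and define

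$$
\Gamma(\theta)=\mathbb E(V_\theta-U_\theta)^2-W_2^2(\alpha^\theta,\beta^\theta)=2\big(h(\alpha^\theta,\beta^\theta)-\mathbb E\,U_\theta V_\theta\big).
$$

Let $F$ be the Lipschitz function with

$$
F'(u)=\mathbb E[\theta^\top J\theta\mid U_\theta=u]\ge m\quad\text{a.e.},\qquad \mathbb EF(U_\theta)=\mathbb EV_\theta .
$$

The function $f(x)=\langle\theta,T(x)\rangle-F(\langle\theta,x\rangle)$ is Lipschitz, has mean zero, and satisfies $\mathbb E[\partial_\theta f(X)\mid U_\theta]=0$. By Lemma A.2,

$$
\mathbb E(V_\theta-F(U_\theta))^2\le a^{-1}\,\mathbb E\|(I-\theta\theta^\top)J\theta\|^2 .
$$

A primitive $g$ of $F$ is $m$-strongly convex, so $g(u)+g^*(v)-uv\le(v-F(u))^2/(2m)$. Using $g$ to bound $h(\alpha^\theta,\beta^\theta)$ gives

$$
\Gamma(\theta)\le\frac1{am}\,\mathbb E\|(I-\theta\theta^\top)J\theta\|^2. \tag{10}
$$

*Step 2: summation.* The map $T$ is optimal, so $\mathsf{Def}_k=k\,\mathbb E_\theta\Gamma(\theta)$ for uniform $\theta$. As in WZG's proof, the spherical moment formulas give

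$$
\mathbb E_\theta\|(I-\theta\theta^\top)J\theta\|^2=\frac{\operatorname{tr}(J^2)}k-\frac{(\operatorname{tr}J)^2+2\operatorname{tr}(J^2)}{k(k+2)}=\frac{\operatorname{tr}(J^2)\,\delta(J)}{k+2}.
$$

This proves (4).

For an orthonormal basis $(o_i)$, the splitting $y=\sum_i\langle o_i,y\rangle o_i$ shows that $W_2^2-\mathrm{SB}_1\le\sum_i\Gamma(o_i)$. Then (10) gives the first inequality in (5). An eigenbasis of $\mathbb EJ$ gives the second.

For (6), put $\Delta=T-\mathrm{id}$. Strong monotonicity gives $\|\Delta(x)-\Delta(x')\|\ge(m-1)\|x-x'\|$. Squaring and averaging over two independent copies of $X$ yields $W_2^2\ge k(m-1)^2$. Combine this with (4) and $\operatorname{tr}(J^2)\le kL^2$.

*Step 3: sharpness.* Take $\alpha=\mathcal N(0,I/a)$ and $T(x)=Jx$, where $J$ is constant, is not a multiple of $I$, and satisfies $mI\preceq J\preceq LI$. Then

$$
\Gamma(\theta)=\frac2a\big(\|J\theta\|-\theta^\top J\theta\big)=\frac2a\cdot\frac{\|(I-\theta\theta^\top)J\theta\|^2}{\|J\theta\|+\theta^\top J\theta}\ge\frac{\|(I-\theta\theta^\top)J\theta\|^2}{aL}.
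$$

The left side of (4) is therefore at least $m/L$ times the right side. Let $L\downarrow m$. ∎

### A.5 Proofs of Theorem 3.4 and Corollary 3.5

We use two facts about sequences of finite convex functions (Rockafellar, 1970, Theorems 10.8 and 10.9). Convergence on a dense set implies locally uniform convergence. Pointwise boundedness on a dense set gives a locally uniformly convergent subsequence.

*Sufficiency.* Let $\psi_n=\sum_jg_{nj}\circ P_{V_{nj}}\in\mathcal K_r$ converge to $\varphi$, and let $X'\sim\mu'\preceq_r\mu$. We first show that $\mathbb E\varphi(X')\le\mathbb E\varphi(X)$.

Subtract from each $g_{nj}$ a supporting affine function at $0$. For each $n$, the sum of these affine functions supports $\psi_n$ at $0$, so the sums converge along a subsequence. Since $\mathbb EX'=\mathbb EX$, we may therefore assume $g_{nj}\ge0=g_{nj}(0)$.

Let $B_R$ be the closed ball of radius $R$. Let $g_{nj}^R$ be the supremum of the affine functions supporting $g_{nj}$ at points of $B_R\cap V_{nj}$. Then $0\le g_{nj}^R\le g_{nj}$, and $g_{nj}^R=g_{nj}$ on that ball. By convexity and nonnegativity,

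$$
\operatorname{Lip}(g_{nj}^R)\le\frac1R\sup_{B_{2R}}g_{nj}\circ P_{V_{nj}}\le\frac1{R\,|B_R|}\int_{B_{3R}}g_{nj}(P_{V_{nj}}x)\,dx .
$$

Sum over $j$ and use the local uniform convergence of $\psi_n$. The functions $\psi_n^R=\sum_jg_{nj}^R\circ P_{V_{nj}}$ then satisfy $0\le\psi_n^R(x)\le C\|x\|$, with $C$ independent of $n$. The reverse Fatou lemma gives

$$
\mathbb E[\varphi(X')\mathbf 1_{B_R}(X')]\le\limsup_n\mathbb E\psi_n^R(X')\le\limsup_n\mathbb E\psi_n^R(X)\le\mathbb E\varphi(X).
$$

Letting $R\to\infty$ proves the claim.

Return to the original $\varphi$. The relation $Y\in\partial\varphi(X)$ gives $\varphi(X)\le\varphi(0)+\langle X,Y\rangle$ and $\varphi(X)+\varphi^*(Y)=\langle X,Y\rangle$. Both terms are therefore integrable, and

$$
h(\mu',\nu)\le\mathbb E\varphi(X')+\mathbb E\varphi^*(Y)\le\mathbb E\langle X,Y\rangle\le h(\mu,\nu).
$$

By (2), $h_r=h$.

*Necessity.* Suppose $h_r=h$ and $\mu$ has a positive density. Write $T=\nabla\varphi$. Choose a splitting of value at most $h+2^{-n}$, and an optimal convex potential $g_j$ for each of its terms. Each $g_j$ is finite on $V_j$, because its domain is convex and dense.

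The function $\psi_n=\sum_jg_j\circ P_{V_j}\in\mathcal K_r$ satisfies $\psi_n^*\le\sum_jg_j^*\circ f_j$, $\nu$-almost everywhere. Hence

$$
e_n(x):=\psi_n(x)+\psi_n^*(T(x))-\langle x,T(x)\rangle\ge0
$$

has $\mu$-integral at most $2^{-n}$. So $e_n\to0$ on a set $E$ of full Lebesgue measure. For $x\in E$ and every $x'$,

$$
\psi_n(x')\ge\psi_n(x)+\langle T(x),x'-x\rangle-e_n(x). \tag{11}
$$

Add constants so that $\psi_n(x_0)=\varphi(x_0)$ at one point $x_0\in E$. Applying (11) to $x$ and $x_0$ in both orders shows that $(\psi_n(x))_n$ is bounded for each $x\in E$. A subsequence thus converges to a finite convex function $\psi$. By (11), $T(x)\in\partial\psi(x)$ on $E$. Therefore $\nabla\psi=\nabla\varphi$ almost everywhere, and $\psi=\varphi$. ∎

*Proof of Corollary 3.5.* Put $A'=A-\int\xi\xi^\top|\hat f|\,d\xi\succeq0$ and $\omega=\arg\hat f$. Then

$$
\varphi(x)=\tfrac12x^\top A'x+\langle b,x\rangle+\int\Big[\tfrac12\langle\xi,x\rangle^2+\cos\big(\langle\xi,x\rangle+\omega(\xi)\big)\Big]|\hat f(\xi)|\,d\xi .
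$$

The first two terms belong to $\mathcal K_1$. Each bracket is a convex function of $\langle\xi,x\rangle$. By the strong law of large numbers, Monte Carlo approximations of the integral converge almost surely at all rational points, and hence everywhere. Theorem 3.4 applies. ∎

### A.6 Proof of Theorem 3.7

In this subsection, constants depend only on $r$ and $\kappa$.

**Lemma A.4 (Finite dictionaries).** *There are sets $\mathcal D_N\subset\mathcal F_N$ with $\log|\mathcal D_N|\le Cn\varepsilon_N$ such that, for every pair satisfying Assumption 3.6 and every coupling $(X,Y)$,*

$$
\min_{\psi\in\mathcal D_N}\mathbb E\|Y-\nabla\psi(X)\|^2\le2\inf_{\psi\in\mathcal F_N}\mathbb E\|Y-\nabla\psi(X)\|^2+C\varepsilon_N .
$$

*Proof.* Take a $1$-net of $B_{\sqrt d}$ with at most $(3\sqrt d)^d$ points. For each net point $x_0$, consider all $\psi\in\mathcal F_N$ for which $b_0=\nabla\psi(x_0)$ has norm at most $3\kappa\sqrt d$. Fix a representation (7) of each, and write

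$$
\nabla\psi(x_0+v)=b_0+\lambda v+Uq_0(U^\top v)+\sum_{j=1}^N\theta_j\,q_j(\langle\theta_j,v\rangle).
$$

The profiles $q_j$ are $\kappa$-Lipschitz and vanish at zero.

Let $R=C_0\sqrt{\log n}$. For $0<\tau\le1$, the $\kappa$-Lipschitz maps from the $R$-ball of $\mathbb R^s$ to $\mathbb R^s$ that vanish at zero can be partitioned into at most $\exp(C_{s,\kappa}\tau^{-s})$ sets of uniform diameter at most $R\tau$ (Kolmogorov and Tikhomirov, 1959). Use $\tau=n^{-1/(r+2)}$ for $q_0$ and $\tau=n^{-1/3}$ for the other profiles. Also partition the range of each entry of $(b_0,\lambda,U,\theta_1,\dots,\theta_N)$ into intervals of length $n^{-4}$.

For every $x_0$ and every nonempty cell of the product partition, place one potential from that cell in $\mathcal D_N$. Then

$$
\log|\mathcal D_N|\le C\big(n^{r/(r+2)}+Nn^{1/3}+(N+1)d\log n\big)\le Cn\varepsilon_N .
$$

Now fix $\psi\in\mathcal F_N$ and a net point with $\|x_0-m_\mu\|\le1$. Put $v=X-x_0$. Lemma A.3 gives $\mathbb E\|v\|^2\le d+1$. Add a linear function to $\psi$ so that $\mathbb E\nabla\psi(X)=m_\nu$. This keeps $\psi$ in $\mathcal F_N$ and does not increase $\mathbb E\|Y-\nabla\psi(X)\|^2$. It also ensures $\|b_0\|\le\sqrt d+\kappa\sqrt{d+1}\le3\kappa\sqrt d$. Let $\tilde\psi$ be the representative of the cell of $\psi$.

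For $C_0$ large enough, sub-Gaussianity gives $\mathbb E[\|U^\top v\|^2;\ \|U^\top v\|>R]\le1/n$, and likewise for each $\langle\theta_j,v\rangle$. First replace the profiles of $\psi$ by those of $\tilde\psi$, keeping the directions fixed. The profile errors $e_j$ satisfy

$$
\mathbb E\|e_0\|^2\le R^2n^{-2/(r+2)}+4\kappa^2/n,\qquad \mathbb Ee_j^2\le R^2n^{-2/3}+4\kappa^2/n\quad(j\ge1).
$$

Since $\|\sum_{j\ge1}\theta_je_j\|^2\le\kappa\sum_{j\ge1}e_j^2$, the mean squared change in the gradient is at most $C\varepsilon_N$.

Replacing the remaining parameters changes the gradient by at most $C(N+1)\sqrt d\,n^{-4}(1+\|v\|)$. The mean square of this quantity is at most $Cn^{-4}$. Thus $\|\nabla\psi-\nabla\tilde\psi\|_{L^2(\mu)}^2\le C\varepsilon_N$, and the lemma follows. ∎

*Step 1: validity and curvature.* Put $D(\psi)=Q-2\int\psi\,d\mu-2\int\psi^*d\nu$. For $\psi\in\mathcal D\subset\mathcal K_r$ and $\mu'\preceq_r\mu$,

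$$
h(\mu',\nu)\le\int\psi\,d\mu'+\int\psi^*d\nu\le\int\psi\,d\mu+\int\psi^*d\nu .
$$

By (2), $D(\psi)\le\mathrm{SB}_r$. Since $\mathbb E[\widehat{\mathrm{SB}}\mid\hat\psi]=D(\hat\psi)$, validity follows.

Let $G(\psi)=W_2^2-D(\psi)=2\,\mathbb E[\psi(X)+\psi^*(Y)-\langle X,Y\rangle]$. Both $\psi$ and $\psi^*$ have curvature between $\kappa^{-1}$ and $\kappa$. Therefore

$$
\kappa^{-1}\max\big\{\mathbb E\|Y-\nabla\psi(X)\|^2,\ \mathbb E\|X-\nabla\psi^*(Y)\|^2\big\}\le G(\psi)\le\kappa\,\mathbb E\|Y-\nabla\psi(X)\|^2. \tag{12}
$$

*Step 2: selection.* Fix $\psi_0\in\mathcal D$ and put $\Xi(\psi)=(\widehat D-D)(\psi)-(\widehat D-D)(\psi_0)$. This is the sum of the centered empirical means of $2(\psi_0-\psi)$ under $\mu$ and $2(\psi_0^*-\psi^*)$ under $\nu$.

Both functions satisfy Lemma A.3 with $\Lambda=\kappa$. By (12), each has squared gradient norm at most $8\kappa(G(\psi)+G(\psi_0))$. With $t=1/(32\kappa)$,

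$$
\log\mathbb Ee^{nt\,\Xi(\psi)}\le16\kappa nt^2\big(G(\psi)+G(\psi_0)\big)=\tfrac{nt}2\big(G(\psi)+G(\psi_0)\big).
$$

Since $\sum_{\psi\in\mathcal D}e^{-\ell(\psi)}\le1$, summing over $\psi$ and applying Jensen's inequality gives

$$
\mathbb E\Big[\Xi(\hat\psi)-\tfrac12\big(G(\hat\psi)+G(\psi_0)\big)-32\kappa\,\ell(\hat\psi)/n\Big]\le0 .
$$

The choice of $\hat\psi$ implies $\Xi(\hat\psi)\ge G(\hat\psi)-G(\psi_0)+32\kappa(\ell(\hat\psi)-\ell(\psi_0))/n$. Hence

$$
\mathbb EG(\hat\psi)\le3G(\psi_0)+64\kappa\,\ell(\psi_0)/n. \tag{13}
$$

*Step 3: evaluation.* The variance bound of Lemma A.3 and (12) give

$$
\operatorname{Var}(\widehat{\mathrm{SB}}\mid\hat\psi)\le\frac4n\Big(\|\mathrm{id}-\nabla\hat\psi\|_{L^2(\mu)}^2+\|\mathrm{id}-\nabla\hat\psi^*\|_{L^2(\nu)}^2\Big)\le\frac{16}n\big(W_2^2+\kappa G(\hat\psi)\big).
$$

It follows that

$$
\mathbb E|\widehat{\mathrm{SB}}-W_2^2|\le2\,\mathbb EG(\hat\psi)+4W_2/\sqrt n+4\kappa/n .
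$$

Combine this with (12), (13) and Lemma A.4. ∎

### A.7 Proof of Theorem 3.8

*Upper bound.* Assumption 3.6 gives $W_2^2\le2Q\le8d$. Also $Nn^{-2/3}\le Nd/n$ when $d\ge n^{1/3}$, and $Nn^{-2/3}\le\sqrt{d/n}$ otherwise. Apply Theorem 3.7.

For the lower bounds we use Le Cam's argument. Suppose two mixtures of data laws are within total variation $1/2$, and the target is constant on each, with values differing by $s$. Then the minimax risk is at least $s/8$.

*The term $\sqrt{d/n}$.* Take $\mu=\gamma_d$ and $\nu=\mathcal N(te_1,I)$, with $t=\sqrt d$ or $t=\sqrt d-1/(2\sqrt n)$. Both potentials lie in $\mathcal F_0\subset\mathcal F_N$. The data laws have relative entropy $1/4$, and the costs differ by at least $\frac12\sqrt{d/n}$. Pinsker's inequality completes this case.

*The term $Nd/n$.* We use the moment-matched hidden direction of Diakonikolas et al. (2017), inserting many such directions one at a time.

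Fix a nonzero smooth function $u$ supported in $[-1,1]$, with $|u|\le1$, that is orthogonal in $L^2(\gamma_1)$ to all polynomials of degree at most five. Let $\eta_\epsilon=(1+\epsilon u)\gamma_1$. Testing against $u$ gives

$$
W_2(\gamma_1,\eta_\epsilon)\ge\epsilon\,\|u\|_{L^2(\gamma_1)}^2/\operatorname{Lip}(u).
$$

The increasing map $S_\epsilon$ from $\gamma_1$ to $\eta_\epsilon$ is the identity outside $[-1,1]$. By the change-of-variables formula, $S_\epsilon'\to1$ uniformly as $\epsilon\to0$. Thus $1/2\le S_\epsilon'\le3/2$ for small $\epsilon$. Choose $\epsilon$ by $2n\epsilon^2=c_0d$, where $c_0\le1/8$ is a small universal constant.

Let $M=\min(N,\lfloor d/2\rfloor)\ge N/3$, and draw a uniformly random orthonormal basis $(\theta_i)$. Take $\mu=\gamma_d$. For $0\le j\le M$, let $\nu_j$ have independent coordinates in this basis, the first $j$ with law $\eta_\epsilon$ and the rest standard Gaussian.

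The optimal map applies $S_\epsilon$ to the first $j$ coordinates, so its potential lies in $\mathcal F_N$. Each $\nu_j$ is a $3/2$-Lipschitz image of $\gamma_d$. Scaling both arms by $1/2$ therefore ensures Assumption 3.6. This scaling preserves $\mathcal F_N$ and total variation, and divides costs by four, so we omit it below. The cost is zero for $\nu_0$. For $\nu_M$ it equals $M\,W_2^2(\gamma_1,\eta_\epsilon)\ge c'c_0Nd/n$, with $c'>0$ universal.

Let $P_j$ be the law of $2n$ observations from $\nu_j$, averaged over the basis. To compare $P_{j-1}$ with $P_j$, condition on $\theta_1,\dots,\theta_{j-1}$. The components of the observations in their span have the same law in both cases and are independent of the remaining components. The complement has dimension $q>d/2$. There we compare a standard Gaussian sample with a sample having one uniformly hidden direction.

Let $\rho$ be the inner product of two independent uniform unit vectors in $\mathbb R^q$. The Hermite expansion of $u$ has no terms of degree below six. By Mehler's formula, $|\mathbb E\,u(\zeta)u(\zeta')|\le s^6$ for standard normals $\zeta,\zeta'$ with correlation $s$. The conditional chi-square divergence is therefore at most

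$$
\mathbb E(1+\epsilon^2\rho^6)^{2n}-1\le c_0d\ \mathbb E\big[\rho^6e^{c_0d\rho^2}\big]\le\frac{c_0d}{q^3}\,\mathbb E\big[\zeta^6e^{\zeta^2/4}\big]\le\frac{C_1c_0}{d^2},
$$

with $C_1$ universal. The second inequality uses $c_0d\le q/4$ and the fact that each even moment of $\rho$ is at most that of $\zeta/\sqrt q$.

Hence $\mathrm{TV}(P_{j-1},P_j)\le\sqrt{C_1c_0}/d$. Summing over $j$ gives $\mathrm{TV}(P_0,P_M)\le\sqrt{C_1c_0}\le1/2$ for small $c_0$. Le Cam's argument completes the proof. ∎

### A.8 Proof of Corollary 3.9

For fixed $\nu$, $h_r$ is an infimum of continuous functions of $\mu$. For fixed $\mu$, (2) shows that it is Lipschitz in $\nu$ with respect to $W_2$. It is therefore jointly measurable.

The first two claims follow by integrating Theorem 3.1. For the third, add (9) for $\nu_z$ and for $\check\nu_z$. The mean terms cancel, and integration over $Z$ gives the result. ∎

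### A.9 Proof of Proposition 4.1

Let $\nu$ be the empirical law of $d^2$ independent standard Gaussian vectors $y_i$. With probability tending to one, $\max_i\|y_i\|\le2\sqrt d$ and $Q=(2+o(1))d$.

We control all projections by the net argument of Niles-Weed and Rigollet (2022). For $U\in\mathbb R^{d\times r}$ with orthonormal columns, put $F_U=W_2(\gamma_r,(U^\top)_\#\nu)$. Its mean does not depend on $U$ and tends to zero, since $r$ is fixed. It is a $d^{-1}$-Lipschitz function of the Gaussian sample. On the event above, $|F_U-F_{U'}|\le2\sqrt d\,\|U-U'\|_{\rm op}$.

A $d^{-1}$-net of these matrices has $\exp(O(rd\log d))$ elements. Gaussian concentration and a union bound therefore give $\tau:=\sup_UF_U\to0$ in probability. Fix realizations along which all these properties hold.

Every projected cost in dimension at most $r$ is at most $\tau^2$. Hence $\mathrm{LB}^\star\le(d+1)\tau^2$ and $\mathrm{OSW}_2^2\le d\tau^2$. The one-dimensional projections also give $\|m_\nu\|\le\tau$ and $\|\Sigma_\nu^{1/2}-I\|_{\rm op}\le\tau$, so $\mathrm{Gel}\le(d+1)\tau^2$.

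On the other hand, for $X\sim\gamma_d$,

$$
0\le h(\gamma_d,\nu)\le\mathbb E\max_i\langle X,y_i\rangle\le4\sqrt{d\log d},
$$

and the same holds for $\check\nu$. This gives the value of $W_2^2$ and the length of the sharp interval. Finally, (9) gives $h_1(\gamma_d,\nu)\le4c_*\sqrt{d\log d}$, which proves the claim about $\mathrm{SB}_1$. ∎
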